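\documentclass[twoside]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proofof}[1]{\par\medskip\noindent\textsc{Proof of #1.}\ }{\hfill$\blacksquare$\par\medskip}

\def\XX{{\mathbb X}}
\def\tn{|\!|\!|}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Leja sequences on graphs:\\ a counterexample, and a short proof of a corrected discrepancy theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expectation of a function on the vertices of a graph can be estimated by its average over greedily chosen vertices, called Leja points.
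Cloninger and Mhaskar state that the discrepancy of $n$ such points is at most $3/(n+1)$ times the largest row sum of the kernel.
We show that this statement is false. On four vertices, with row sums at most $19$, the discrepancy can exceed $1/(3\sqrt n)$.
We then prove a corrected estimate under the original hypotheses by a counting argument of a few lines.
It gives the claimed bound, with $1/n$ in place of $3/(n+1)$, when the points are distinct or the random walk associated with the kernel is lazy.
The latter case includes the kernels that Cloninger and Mhaskar obtain from a weighted graph by diagonal modification.
After a small change in the greedy rule, the claimed bound holds for all the kernels in the original statement.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a function on a large network is expensive to evaluate, one would like to estimate its mean from its values at a few well chosen vertices.
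Cloninger and Mhaskar \cite{CM} proposed to choose these vertices by means of potential theory.
The graph is represented by a symmetric, conditionally positive semi-definite matrix $G$ with non-negative entries, having an equilibrium measure $\nu^*$ of full support.
Each new point $a_k$ minimizes the potential $\sum_{j<k}G(\cdot,a_j)$ of its predecessors, and points may be repeated.
Their main result \cite[Theorem~2.1]{CM} asserts that, for $f$ in the range of $G$,
\begin{equation}\label{claim}
\left|\int f\,d\nu^*-\frac1n\sum_{k=0}^{n-1}f(a_k)\right|\le\frac{3\tn G\tn}{n+1}\,\|\mathcal D_G(f)\|_1 .
\end{equation}
Here $\tn G\tn$ is the largest row sum of $G$, and $\mathcal D_G(f)$ is a solution of $Gw=f$ with least $\ell^1$ norm.

Our aim was a simpler proof of \eqref{claim} in its full generality.
\textbf{No such proof exists, because \eqref{claim} is false as stated}, and it remains false with any other absolute constant in place of $3$.
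We prove this, and then give short proofs of two repaired statements.
The first keeps the hypotheses and the points, and adds a term which vanishes for a large class of matrices.
The second keeps the hypotheses on $G$ and the exact bound \eqref{claim}, and limits how often a vertex may be reused.
Neither proof needs the energy estimate, the Ces\`aro means or the Tauberian step of \cite{CM}.
No result from the literature is used without proof.

\subsection{Related work}

Greedy minimization of a potential goes back to Leja \cite{Leja}. On graphs it has been studied in \cite{CM} and, for kernels derived from the Laplacian, by Brown \cite{Brown}.
We know of no argument for \eqref{claim} other than that of \cite{CM}, and of no earlier correction. Our references to \cite{CM} are to the arXiv text.

In the present setting, the Leja rule is an instance of the herding algorithm of Welling \cite{Welling}.
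Chen, Welling and Smola \cite[Proposition~1]{CWS} obtain the rate $O(1/n)$ for herding when the target mean lies in the relative interior of the convex hull of the feature vectors.
This is a relative of the perceptron cycling theorem \cite{BL}; see also \cite{BLO}.
Their constant depends on the distance from the mean to the boundary of the hull, so the content of \eqref{claim} is that a row sum suffices as the constant.
Gr\"unew\"alder \cite{Gru} gives an infinite dimensional example in which herding does not have the rate $O(1/n)$.
Our examples are finite, and what fails in them is the uniformity of the constant.
For convex kernels on the circle, Denkta\c s \cite[Theorem~2]{Den} bounds the oscillation of the greedy potential. We bound the same quantity by a different method.

Two ideas in our proofs are borrowed.
Looking at the last time a vertex was selected is the standard device in the analysis of Graham's list scheduling \cite{Graham}.
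Keeping the number of visits to every vertex within a constant of a common multiple of $\nu^*$ is the principle of the divisor methods of apportionment \cite{BY}; compare Tijdeman's chairman assignment problem \cite{Tij}.

\subsection{Motivating example}\label{sec:example}

For $0<\delta\le1/8$, consider on the vertices $1,2,3,4$ the matrix and the probability measure
\begin{equation}\label{four}
G=\begin{pmatrix}
6&2+\delta&6+\delta&4-3\delta\\
2+\delta&8+\delta^2&\delta^2&4-3\delta^2\\
6+\delta&\delta^2&8+\delta^2&4-3\delta^2\\
4-3\delta&4-3\delta^2&4-3\delta^2&4+9\delta^2
\end{pmatrix},
\qquad
\nu^*=\frac1{2+18\delta}\begin{pmatrix}6\delta\\6\delta\\3\delta\\2+3\delta\end{pmatrix}.
\end{equation}
We check in Section~\ref{sec:proofs} that $G$ is positive semi-definite, that $\nu^*$ is an equilibrium measure, and that the Leja sequence starting at vertex $1$ reads $1,2,3,2,3,\dots$ for a number of steps of order $\delta^{-2}$.
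The first column $f$ of $G$ has $\|\mathcal D_G(f)\|_1\le1$ and integral $4$, but its average over the vertices $2$ and $3$ is $4+\delta$.
For $\delta=10^{-3}$ and $n=250000$, the left side of \eqref{claim} exceeds $0.00099$, and the right side is less than $0.00023$.

The gap in \cite{CM} lies in the proofs of Theorems~5.2 and~5.3 there, where $\sum_{j<k}G(x,a_j)$ is bounded by a fixed multiple of $\tn G\tn$.
This is correct for distinct points.
It cannot hold for all $x$ and $k$ unless $G=0$, since the $\nu^*$-mean of this sum grows linearly in $k$.

\subsection{Outline of the paper}

The results are stated in Section~\ref{sec:main}.
In Section~\ref{sec:constructions} we apply them to the matrices constructed in \cite{CM}.
Section~\ref{sec:proofs} contains the proofs.

\section{Main theorems}\label{sec:main}

Sections~\ref{sec:notation} and~\ref{sec:potential} reduce the quadrature error to a statement about potentials.
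The counterexample and the corrected estimates follow in Section~\ref{sec:leja}.

\subsection{Notation}\label{sec:notation}

Let $\XX$ be a set of $N$ vertices. Functions and signed measures on $\XX$ are identified with vectors.
We write $\one$ for the constant function $1$, $\one_x$ for the unit mass at $x$, $\mathcal P$ for the probability measures, and $\mathcal P_+$ for those of full support.
For a symmetric matrix $G$ indexed by $\XX$, put
$$
G(\mu,\nu)=\mu^\intercal G\nu,\qquad \tn G\tn=\max_x\sum_y|G(x,y)|,\qquad M=\max_x|G(x,x)|.
$$
We call $G$ conditionally positive semi-definite if $G(e,e)\ge0$ for all $e$ of total mass zero.
Finally, $t_+=\max(t,0)$.

\subsection{Potential theory}\label{sec:potential}

An \emph{equilibrium measure} for $G$ is a minimizer of $G(\nu,\nu)$ over $\mathcal P$. The minimum value is denoted by $\Gamma$.
We need only the following elementary case of Frostman's theorem.

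\begin{lemma}\label{lem:frostman}
A measure $\nu^*\in\mathcal P_+$ is an equilibrium measure if and only if $G\nu^*$ is constant and $G$ is conditionally positive semi-definite. In that case $G\nu^*=\Gamma\one$.
\end{lemma}

We call $(G,\nu^*)$ \emph{admissible} if $G\ne0$ is symmetric with non-negative entries and $\nu^*\in\mathcal P_+$ is an equilibrium measure for $G$.
Apart from the exclusion of the trivial case $G=0$, these are exactly the hypotheses of \cite[Theorem~2.1]{CM}.
They imply $G(x,x)=G(\one_x,\one_x)\ge\Gamma>0$.

For any sequence $a_0,a_1,\dots$ in $\XX$, the counting measure, the potential and the \emph{discrepancy} are
$$
m_n=\sum_{k=0}^{n-1}\one_{a_k},\qquad U_n=Gm_n,\qquad \Delta_n=\frac1n\max_{x\in\XX}|U_n(x)-n\Gamma|,\qquad n\ge1 .
$$
We set $m_0=U_0=0$.

\begin{lemma}\label{lem:disc}
Let $(G,\nu^*)$ be admissible. Then $\Delta_n$ is the least constant such that, for all $f$ in the range of $G$,
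\begin{equation}\label{koksma}
\left|\int f\,d\nu^*-\frac1n\sum_{k=0}^{n-1}f(a_k)\right|\le\Delta_n\|\mathcal D_G(f)\|_1 .
\end{equation}
Moreover, $\min U_n\le n\Gamma\le\max U_n$, and hence
\begin{equation}\label{osc}
n\Delta_n\le\max U_n-\min U_n .
\end{equation}
\end{lemma}

Thus \eqref{claim} is equivalent to $\Delta_n\le3\tn G\tn/(n+1)$.

\subsection{Leja points}\label{sec:leja}

\begin{definition}
We call $\{a_k\}$ a \textbf{Leja sequence} if $U_k(a_k)=\min U_k$ for all $k\ge0$.
\end{definition}

This is the definition of \cite{CM}. Since $U_0=0$, the first point is arbitrary.
Our first theorem shows that no choice of first point, and no rule for breaking ties, can save \eqref{claim}.

\begin{theorem}\label{thm:false}
For every $n\ge16$ there is an admissible pair on four vertices, with $G$ positive definite and $\tn G\tn<19$, such that every Leja sequence satisfies
$$
\Delta_n>\frac1{3\sqrt n}.
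$$
In particular, \eqref{claim} fails for this pair if $n\ge171^2$.
\end{theorem}

A correct estimate has to account for repeated points.
Let $S_n$ be the set of vertices which occur at least twice among $a_0,\dots,a_{n-1}$, and let
\begin{equation}\label{rho}
\rho_n=\max_{x\in\XX}\sum_{y\in S_n\setminus\{x\}}\frac{G(x,y)}{G(y,y)} .
\end{equation}
The corrected theorem reads as follows.

\begin{theorem}\label{thm:main}
For every admissible pair, every Leja sequence and every $n\ge1$,
\begin{equation}\label{mainest}
\Delta_n\le\frac{\tn G\tn}{n}+(\rho_n-1)_+\,\Gamma .
\end{equation}
\end{theorem}

\begin{cor}\label{cor:lazy}
In the setting of Theorem~\ref{thm:main}, suppose that $a_0,\dots,a_{n-1}$ are distinct, or that
\begin{equation}\label{lazy}
G(x,x)\nu^*(x)\ge\Gamma/2,\qquad x\in\XX .
\end{equation}
Then $\Delta_n\le\tn G\tn/n$. In particular, \eqref{claim} holds.
\end{cor}

\begin{rem}{\rm
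The numbers $G(x,y)\nu^*(y)/\Gamma$ are the transition probabilities of a random walk on $\XX$.
Condition \eqref{lazy} says that this walk is lazy: it stays where it is with probability at least $1/2$.
}\end{rem}

\begin{rem}\label{rem:sharp}{\rm
Neither term in \eqref{mainest} can be multiplied by a constant less than $1$.
For the first, take $G=I$ and $N$ much larger than $n$. Then $\rho_n=0$ and $\Delta_n\ge1/n-1/N$.
For the second, take \eqref{four} with $\delta=1/(2\sqrt n)$.
The proof of Theorem~\ref{thm:false} gives $S_n=\{2,3\}$ and $\Delta_n\ge(1-5/n)\delta$.
Here $\Gamma=4$ and $\rho_n=(8+2\delta)/(8+\delta^2)$, so the second term is at most $\delta$, while the first is $o(\delta)$ as $n\to\infty$.
}\end{rem}

The threshold $1/2$ in \eqref{lazy} is also exact, even for the uniform measure.

\begin{theorem}\label{thm:threshold}
For every $\theta<1/2$ and $C>0$, there is an admissible pair with $\nu^*$ uniform and $G(x,x)\nu^*(x)\ge\theta\Gamma$ for all $x$, such that $\Delta_n>C\tn G\tn/n$ for some Leja sequence and some $n$.
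\end{theorem}

To have \eqref{claim} for all admissible pairs, one must change the points. Put
$$
\tau_k=\min_{x\in\XX}\frac{m_k(x)}{\nu^*(x)},\qquad A_k=\{x\in\XX: m_k(x)\le\tau_k\nu^*(x)+1\}.
$$
The set $A_k$ contains the vertices attaining $\tau_k$, so it is not empty.

\begin{definition}
We call $\{a_k\}$ a \textbf{guarded Leja sequence} if, for all $k\ge0$, the point $a_k$ belongs to $A_k$ and minimizes $U_k$ over $A_k$.
\end{definition}

Every vertex used at most once so far belongs to $A_k$. So the guard has no effect until the Leja rule asks for some vertex a third time.

\begin{theorem}\label{thm:guard}
The estimate \eqref{claim} holds for every admissible pair, every guarded Leja sequence, every $n\ge1$ and every $f$ in the range of $G$.
\end{theorem}

For completeness, we record what the energy method gives for the unmodified rule.
The next result is not new. The first bound is essentially \cite[Theorem~5.1]{CM}, and the second is the herding bound of \cite{CWS}.

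\begin{prop}\label{prop:energy}
For every admissible pair there is a constant $C(G)$ such that every Leja sequence satisfies
$\Delta_n\le\min\{M/\sqrt n,\ C(G)/n\}$ for all $n\ge1$.
\end{prop}

By Theorem~\ref{thm:false}, the order $n^{-1/2}$ is the best possible for a bound that depends only on $n$, $N$ and $\tn G\tn$. In particular, $C(G)$ cannot be bounded in terms of $N$ and $\tn G\tn$.

The idea behind Theorem~\ref{thm:main} is that a vertex $y$ is selected only when its potential is minimal, and each selection raises that potential by $G(y,y)$.
Each further selection of $y$ must therefore wait until the minimum has risen by $G(y,y)$.
Starting from the last selection of a vertex $x$, first selections add at most one row sum to the potential at $x$, and repeated selections add at most $\rho_n$ times the rise of the minimum.

\section{Constructions}\label{sec:constructions}

Given a symmetric matrix $B$ and a measure $v\in\mathcal P_+$, three ways of producing $G$ with $Gv$ constant are described in \cite[Section~3]{CM}.
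We examine what can be guaranteed for each. Let $V=\diag(v(x))$.

\subsection{Diagonal modification and Householder transform}

Both of these constructions first produce a symmetric matrix $B_1$ with $B_1v=0$. With $b=\tn B_1\tn>0$, they then set
$$
G=2b\|v\|_\infty V^{-1}-B_1 .
$$
The eigenvalues of the first term are at least $2b$ and those of $B_1$ are at most $b$, so $G$ is positive definite.
By Lemma~\ref{lem:frostman}, $v$ is an equilibrium measure and $\Gamma=2b\|v\|_\infty$. Condition \eqref{lazy} holds, because
$$
G(x,x)v(x)=\Gamma-B_1(x,x)v(x)\ge\Gamma-b\|v\|_\infty=\Gamma/2 .
$$
Hence \eqref{claim} is true, with $1/n$ in place of $3/(n+1)$, whenever either construction yields non-negative entries.
This is always so for the diagonal modification $B_1=\diag\big((Bv)(x)/v(x)\big)-B$ of an adjacency matrix $B$ with non-negative weights.

\subsection{Symmetric scaling}

Here $B$ has non-negative entries and $G=V^{-1}DBDV^{-1}$, where $D$ is a positive diagonal matrix with $DBD\one=v$. Thus $Gv=\one$.
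If already $Bv=\one$, then $D=V$ gives $G=B$.
So every admissible pair arises in this way up to a scalar factor, including our counterexamples, and \eqref{claim} can fail for this construction.

One remedy is to use guarded Leja points. Another is to add self-loops, replacing $G$ by $G'=G+V^{-1}$. Indeed, $G'v=2\cdot\one$, $G'(x,x)v(x)\ge1$, and
$$
G'(w,w)=\frac12\sum_{x,y}G(x,y)v(x)v(y)\left(\frac{w(x)}{v(x)}+\frac{w(y)}{v(y)}\right)^2\ge0 .
$$
Therefore $(G',v)$ is admissible and satisfies \eqref{lazy}.

\section{Proofs}\label{sec:proofs}

\begin{proofof}{Lemma~\ref{lem:frostman}}
If $e$ has total mass zero, then $\nu^*+te\in\mathcal P$ for small $|t|$, and
$$
G(\nu^*+te,\nu^*+te)-G(\nu^*,\nu^*)=2tG(e,\nu^*)+t^2G(e,e).
$$
So $\nu^*$ is a minimizer if and only if $G(e,\nu^*)=0$ and $G(e,e)\ge0$ for all such $e$.
The first condition says that $G\nu^*$ is constant. Integrating against $\nu^*$ shows that the constant is $\Gamma$.
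\end{proofof}

\begin{proofof}{Lemma~\ref{lem:disc}}
If $f=Gw$, then the symmetry of $G$ and $G\nu^*=\Gamma\one$ give
$$
\sum_{k=0}^{n-1}f(a_k)-n\int f\,d\nu^*=\sum_xw(x)\big(U_n(x)-n\Gamma\big).
$$
The choice $w=\mathcal D_G(f)$ yields \eqref{koksma}.
The choices $w=\one_x$, for which $\|\mathcal D_G(f)\|_1\le1$, show that no smaller constant works.
The remaining assertions follow from $\int U_n\,d\nu^*=n\Gamma$.
\end{proofof}

We prove the corrected estimates next. They do not depend on the counterexamples.

\begin{proofof}{Theorem~\ref{thm:main}}
Put $\lambda_k=\min U_k=U_k(a_k)$. Since the entries of $G$ are non-negative, $0=\lambda_0\le\lambda_1\le\cdots$.
Fix $x\in\XX$. Let $s$ be the last index less than $n$ with $a_s=x$, or $s=0$ if there is none. In both cases $U_s(x)=\lambda_s$.

Let $c(y)$ be the number of occurrences of $y$ among $a_s,\dots,a_{n-1}$.
If $c(y)\ge2$, then $y\in S_n\setminus\{x\}$, and the indices $i<j$ of the first and last of these occurrences satisfy
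$$
(c(y)-1)\,G(y,y)\le U_j(y)-U_i(y)=\lambda_j-\lambda_i\le\lambda_n-\lambda_s .
$$
Consequently,
$$
U_n(x)=\lambda_s+\sum_yc(y)G(x,y)\le\lambda_s+\tn G\tn+\rho_n(\lambda_n-\lambda_s)=\lambda_n+\tn G\tn+(\rho_n-1)(\lambda_n-\lambda_s).
$$
Since $0\le\lambda_n-\lambda_s\le\lambda_n\le n\Gamma$, the estimate \eqref{mainest} follows from \eqref{osc}.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:lazy}}
For distinct points, $\rho_n=0$. Under \eqref{lazy} we have $\rho_n\le1$, since for every $x$,
$$
\sum_{y\ne x}\frac{G(x,y)}{G(y,y)}\le\frac2\Gamma\sum_{y\ne x}G(x,y)\nu^*(y)=\frac2\Gamma\big(\Gamma-G(x,x)\nu^*(x)\big)\le1 .
$$
In both cases the last term of \eqref{mainest} vanishes.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:guard}}
The numbers $\tau_k$ do not decrease, and $m_k(x)$ is increased by $1$ only when it is at most $\tau_k\nu^*(x)+1$. Hence
$$
\tau_n\nu^*(x)\le m_n(x)\le\tau_n\nu^*(x)+2,\qquad x\in\XX .
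$$
Applying the non-negative matrix $G$ gives $\tau_n\Gamma\le U_n\le\tau_n\Gamma+2\tn G\tn$.
By \eqref{osc}, $\Delta_n\le2\tn G\tn/n$, which is at most $3\tn G\tn/(n+1)$ for $n\ge2$.
For $n=1$, we have $0\le U_1\le\tn G\tn$, so that $\Delta_1\le\tn G\tn$.
\end{proofof}

We turn to the counterexamples.

\begin{proofof}{Theorem~\ref{thm:false}}
Let $\delta=1/(2\sqrt n)\le1/8$, and take $G$ and $\nu^*$ from \eqref{four}.
The entries of $G$ are positive, $\tn G\tn=18+\delta-\delta^2<19$, and
$$
G=4\,\one\one^\intercal+pp^\intercal+qq^\intercal,\qquad p=(1,-2,2,0)^\intercal,\quad q=(1,\delta,\delta,-3\delta)^\intercal .
$$
Both $p$ and $q$ are orthogonal to $\nu^*$. So $\nu^*$ is an equilibrium measure, and $\Gamma=4$.
With $s_k=p^\intercal m_k$ and $t_k=q^\intercal m_k$, the point $a_k$ is the position of a least entry of
\begin{equation}\label{state}
U_k-4k\one=s_kp+t_kq=\big(s_k+t_k,\ -2s_k+\delta t_k,\ 2s_k+\delta t_k,\ -3\delta t_k\big)^\intercal .
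\end{equation}
According to the choice of $a_0$, the sequence begins in one of the following four ways. Each minimizer after $a_0$ is unique.
$$
\begin{array}{l|l}
a_0,a_1,\dots&(s_1,t_1),\ (s_2,t_2),\dots\\ \hline
1&(1,1)\\
4,1&(0,-3\delta),\ (1,1-3\delta)\\
2,3,4,1&(-2,\delta),\ (0,2\delta),\ (0,-\delta),\ (1,1-\delta)\\
3,2,4,1&(2,\delta),\ (0,2\delta),\ (0,-\delta),\ (1,1-\delta)
\end{array}
$$
At the end of each row we have
\begin{equation}\label{invariant}
s_k=\pm1,\qquad 1+(k-5)\delta\le t_k\le1+(k-1)\delta .
\end{equation}
Suppose that \eqref{invariant} holds for some $k<n$. Then $0<t_k<1+\sqrt n/2<\sqrt n$, so $0<\delta t_k<1/2$.
One of the two middle entries of \eqref{state} equals $-2+\delta t_k<-3/2$, and the other three entries exceed $-3/2$.
Thus $a_k=2$ if $s_k=1$, and $a_k=3$ if $s_k=-1$.
In both cases $s_{k+1}=-s_k$ and $t_{k+1}=t_k+\delta$.
By induction, \eqref{invariant} holds for $k=n$. The first entry of \eqref{state} now gives
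$$
\Delta_n\ge\frac{s_n+t_n}{n}\ge\Big(1-\frac5n\Big)\delta\ge\frac{11}{32\sqrt n}>\frac1{3\sqrt n}.
$$

To obtain a positive definite matrix, add $\eta\diag(1/\nu^*(x))$ to $G$, with $\eta>0$.
By Lemma~\ref{lem:frostman}, $\nu^*$ is still an equilibrium measure, with $\Gamma=4+\eta$.
For each $a_0$, the points $a_1,\dots,a_{n-1}$ were determined by finitely many strict inequalities, and our bounds on $\tn G\tn$ and $\Delta_n$ are strict.
All of these inequalities persist for small $\eta$.
Finally, if $n\ge171^2$, then $1/(3\sqrt n)\ge57/n>3\tn G\tn/(n+1)$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:threshold}}
We run a similar alternation in many blocks at once.
Choose $\epsilon\in(0,1/2]$ so that $(1-\epsilon)^2/(2\beta)>\theta$, where $\beta=1+4\epsilon$.
Then fix an integer $L>26C/\epsilon$, and let $K$ be a sufficiently large integer.

\emph{The matrix.} On $J=\{-2,-1,1,2\}$, the matrix
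$$
H(i,j)=\beta+\sgn(i)\sgn(j)+\epsilon ij
$$
is positive semi-definite, with non-negative entries, diagonal entries at least $2$, and row sums $4\beta$.
Let $\XX=(\{1,\dots,K\}\times J)\cup\{*\}$.
Let $G_0$ consist of $K$ diagonal blocks equal to $H$, bordered by a row and a column, indexed by $*$, all of whose entries are $\beta/K$.
If the block diagonal part is written as the Gram matrix of $4K$ vectors, then $G_0$ is the Gram matrix of these vectors together with their mean.
So $G_0$ is positive semi-definite. Its row sums all equal $(4K+1)\beta/K$. Put
$$
q(*)=2-2\epsilon,\qquad q(\ell,\pm1)=-\frac1K,\qquad q(\ell,\pm2)=\frac\epsilon K,\qquad
G=G_0+\frac12qq^\intercal+\frac1{K^2}\one\one^\intercal .
$$
The entries of $G$ are positive, since those of $\frac12qq^\intercal$ are at least $-1/K$ in the row and column $*$, and at least $-1/(2K^2)$ elsewhere.
As $q^\intercal\one=0$, the row sums of $G$ are equal.
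By Lemma~\ref{lem:frostman}, the uniform measure $\nu^*$ is an equilibrium measure, with $\Gamma=\beta/K+1/K^2$.

We have $G(x,x)\ge2(1-\epsilon)^2$ for all $x$, and $\tn G\tn=(4K+1)\Gamma\to4\beta\le12$ as $K\to\infty$.
For large $K$, therefore, $\tn G\tn\le13$ and $G(x,x)\nu^*(x)/\Gamma=G(x,x)/\tn G\tn\ge\theta$.

\emph{The sequence.} Let $i_0=1$, and $i_r=2(-1)^r$ for $r\ge1$.
Start with $a_0=*$, and continue in rounds $r=0,\dots,L$, where round $r$ lists $(1,i_r),\dots,(K,i_r)$.
This gives $n=1+(L+1)K$ points. We check that they obey the Leja rule.
For $k\ge1$, the potential $U_k$ differs by a constant function from
$$
W_k+\tfrac12t_kq,\qquad\text{where}\quad W_k=\sum_{j=1}^{k-1}G_0(\cdot,a_j),\quad t_k=q^\intercal m_k .
$$
During round $0$, $t_k$ falls from $2-2\epsilon$ to $1-2\epsilon$. It then rises to $t_n=1-2\epsilon+L\epsilon$.
Thus $0\le t_k\le\epsilon K$ if $K$ is large.

On a block which has been visited $r$ times, $W_k$ equals $h_r=\sum_{j<r}H(\cdot,i_j)$. Explicitly,
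$$
h_0=0,\qquad h_r(i)=r\beta+\sgn(i)+\epsilon i\quad(r\text{ odd}),\qquad h_r(i)=r\beta-\epsilon i\quad(r\ge2\text{ even}).
$$
So $i_r$ minimizes $h_r$, and for $r\ge1$ every other value of $h_r$ is larger by at least $\epsilon$.

Let $a_k$ belong to round $r$. Then $W_k(a_k)=h_r(i_r)\le r\beta$, while $W_k\ge h_r$ on every block and $W_k(*)\ge r\beta$.
Hence $a_k$ minimizes $W_k$.
If $r=0$, it also minimizes $q$.
If $r\ge1$, the only vertices where $q$ is less than $q(a_k)$ are the $(\ell,\pm1)$.
At these, $W_k$ is larger than at $a_k$ by at least $\epsilon$, whereas $\frac12t_kq$ is smaller by only $t_k(1+\epsilon)/(2K)\le\epsilon$.
In all cases, $a_k$ minimizes $U_k$.

Finally, $G(*,\cdot)=\Gamma+(1-\epsilon)q$. Therefore
$$
n\Delta_n\ge U_n(*)-n\Gamma=(1-\epsilon)t_n\ge L\epsilon/2>13C\ge C\tn G\tn ,
$$
and any Leja sequence beginning with these $n$ points has the required property.
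\end{proofof}

\begin{proofof}{Proposition~\ref{prop:energy}}
On measures $e$ of total mass zero, $\|e\|=G(e,e)^{1/2}$ is a seminorm.
We have $(Ge)(x)=G(\one_x-\nu^*,e)$ and $\|\one_x-\nu^*\|^2=G(x,x)-\Gamma\le M$.
So $\|Ge\|_\infty\le\sqrt M\|e\|$ by the Cauchy--Schwarz inequality.
The function $Ge$ has $\nu^*$-mean zero, so its minimum is negative unless $Ge=0$, that is, unless $\|e\|=0$.
By compactness of the unit sphere in the quotient by $\{e:\|e\|=0\}$, there is $r>0$ with $\min Ge\le-r\|e\|$ for all such $e$.

Let $e_k=m_k-k\nu^*$. Then $Ge_k=U_k-k\Gamma\one$ is least at $a_k$, and $e_{k+1}=e_k+\one_{a_k}-\nu^*$. Hence
$$
\|e_{k+1}\|^2\le\|e_k\|^2-2r\|e_k\|+M .
$$
Thus $\|e_k\|^2$ starts at $0$, grows by at most $M$ at each step, and does not grow when $\|e_k\|\ge M/(2r)$.
It follows that $\|e_n\|^2\le\min\{nM,\ M+M^2/(4r^2)\}$.
Both bounds now follow from $n\Delta_n=\|Ge_n\|_\infty\le\sqrt M\|e_n\|$.
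\end{proofof}

\end{document}
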